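\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=(\roman*),nosep}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\NN}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Pg}{P_{C_\gamma}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cconv}{\overline{\operatorname{conv}}}

\begin{document}

\title{\textsc{Projections onto hyperbolas beyond Hilbert spaces}}
\author{Claude}
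\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Lal and Wang found the nearest points on the hyperbola $\scal xy=\gamma$ in a product of Hilbert spaces. We examine how much of their result survives in the $\ell_2$-sum of a Banach space $E$ and its dual. We construct a uniformly convex and uniformly smooth space $E$, arbitrarily close to $\ell_2$, and a dense linear subspace of $E\times E^*$ whose nonzero points have no nearest point on any hyperbola that misses them. For $\gamma\neq0$, we also show that nearest points exist everywhere under every equivalent norm exactly when $E$ is finite-dimensional, and densely under every equivalent norm exactly when $E$ has the Radon--Nikod\'ym property.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\ \text{$E\neq\{0\}$ is a real Banach space with dual $E^*$ and pairing $\scal\cdot\cdot\colon E\times E^*\to\RR$,}\ }
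\end{equation}
and $E\times E^*$ is normed by $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. When $E$ is renormed, $E^*$ receives the new dual norm. For $\gamma\in\RR$, we study nearest points on the \emph{hyperbola}, or bilinear constraint set,
\begin{equation}
\boxed{\ C_\gamma:=\{(x,y)\in E\times E^*\mid \scal xy=\gamma\}.\ }
\end{equation}
Such sets occur in Elser's projection methods \cite{Elser}. For a Hilbert space $E$ and $\gamma\neq0$, Bauschke, Lal and Wang \cite{BLW} proved that every point $(a,b)$ has a nearest point in $C_\gamma$, even though $C_\gamma$ is weakly dense in infinite dimensions. They also showed that the projection is single-valued near $C_\gamma$, and that for $a\neq\pm b$ it is determined by a Lagrange multiplier in $\left]-1,1\right[$. The case $\gamma=0$ is treated in \cite{cross}, paraboloids in \cite{parab}, and more general problems with one quadratic constraint in \cite{GMM}, always in Hilbert spaces.

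Outside Hilbert spaces, the closest results we know concern arbitrary nonempty closed sets. By Stechkin's theorem \cite{Stechkin}, the points with a nearest point form a residual set when the space is uniformly convex. By the work of Lau and Konyagin, this holds for all such sets exactly in the reflexive spaces with the Kadec--Klee property; see \cite{Lau,BF}. These theorems do not tell us whether a hyperbola has any exceptional points.

\emph{We show that the existence theorem of \cite{BLW} can fail on a dense set after an arbitrarily small change of the norm, and we identify the spaces in which everywhere or dense existence survives all renormings.}

Section~\ref{s:general} shows that, for $\gamma\ne0$, the multiplier test behind the formula of \cite{BLW} is valid only in Hilbert spaces (Theorem~\ref{t:hilbert}). Section~\ref{s:example} contains the main example (Theorem~\ref{t:main}). Its modulus of smoothness has power type $2$, and its modulus of convexity has any prescribed power type $p>2$. No such example exists for $p=2$, and the exceptional set cannot be enlarged to a nonmeager one. Section~\ref{s:renorm} characterizes, for $\gamma\neq0$, finite-dimensionality (Theorem~\ref{t:finite}) and the Radon--Nikod\'ym property (Theorem~\ref{t:rnp}) by the existence of projections onto $C_\gamma$.

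We write $d_\gamma(z)$ for the distance from $z$ to $C_\gamma$, $\Pg(z)$ for the set of nearest points, and $\dom\Pg$ for the set of $z$ with $\Pg(z)\neq\varnothing$. Balls $B(z,R)$ are closed, and $B_E$ is the unit ball of $E$. The duality map is $Jx=\{\xi\in E^*\mid\scal x\xi=\|x\|^2=\|\xi\|^2\}$.

\section{General properties of $C_\gamma$}\label{s:general}

Put $Q(x,y):=\scal xy$. Then $|Q(w)|\le\frac12\|w\|^2$, and
\begin{equation}\label{e:par}
Q(z+w)+Q(z-w)=2Q(z)+2Q(w).
\end{equation}
For $t\neq0$, the map $z\mapsto tz$ sends $C_\gamma$ onto $C_{t^2\gamma}$, and $T(x,y):=(x,-y)$ sends $C_\gamma$ onto $C_{-\gamma}$. Both maps preserve nearest points. We first restate the projection problem as a maximization over a ball.

\begin{lemma}\label{l:ball}
Let $z=(a,b)\in E\times E^*$. Then the following hold:
\begin{enumerate}
\item\label{i:sup} If $Q(z)<\gamma$, then the supremum of $Q$ on $B(z,d_\gamma(z))$ is $\gamma$.
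\item\label{i:max} If $R>0$ and $Q$ attains a maximum $\gamma'$ on $B(z,R)$, then $d_{\gamma'}(z)=R$.
\item\label{i:far} If $Q(z)<\gamma$, $(x,y)\in\Pg(z)$ and $\rho:=\|y-b\|$, then
\[
\scal{x'}b+\rho\|x'\|\le\scal xb+\rho\|x\|\qquad\text{whenever }\|x'-a\|\le\|x-a\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{i:sup}: The open ball is connected and misses $C_\gamma$, so $Q<\gamma$ on it. Hence $Q\le\gamma$ on the closed ball. Take points of $C_\gamma$ whose distances to $z$ tend to $d_\gamma(z)$, and move them radially onto the ball. As $Q$ is uniformly continuous on bounded sets, the new values of $Q$ tend to $\gamma$.

\ref{i:max}: There are arbitrarily small $w$ with $Q(w)>0$, so by \eqref{e:par} $Q$ has no local maximum. Thus $C_{\gamma'}$ meets the closed ball but not the open ball.

\ref{i:far}: Choose $g\in E^*$ with $\|g\|=\rho$ and $\scal{x'}g=\rho\|x'\|$. Then $(x',b+g)\in B(z,d_\gamma(z))$. By \ref{i:sup}, the left side is at most $\gamma=\scal xb+\scal x{y-b}$, which is at most the right side.
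\end{proof}

\begin{proposition}\label{p:kkt}
Let $z=(a,b)\notin C_\gamma$ and $(x,y)\in\Pg(z)$. Then $(x,y)\neq(0,0)$, and
\begin{equation}\label{e:kkt}
\lambda y\in J(x-a),\qquad y-b\in\lambda Jx,
\end{equation}
where $\lambda$ has the sign of $\gamma-Q(z)$ and $|\lambda|=d_\gamma(z)/\|(x,y)\|$.
\end{proposition}

\begin{proof}
If $(x,y)=(0,0)$, then $\gamma=0$ and $a\neq0$, and $(a,0)\in C_0$ is nearer to $z$. So $(x,y)\neq(0,0)$. Applying $T$ if necessary, we assume $Q(z)<\gamma$. Put $R=d_\gamma(z)$, $h=x-a$ and $g=y-b$.

By Lemma~\ref{l:ball}\ref{i:sup}, $(x,y)$ maximizes $Q$ on the convex set $B(z,R)$. It therefore also maximizes the derivative $(u,v)\mapsto\scal uy+\scal xv$, a functional of norm $\|(x,y)\|$. Hence
\[
R\|(x,y)\|=\scal hy+\scal xg\le\|h\|\|y\|+\|x\|\|g\|\le R\|(x,y)\|.
\]
Equality throughout gives $\|h\|=\lambda\|y\|$, $\|g\|=\lambda\|x\|$, $\scal hy=\|h\|\|y\|$ and $\scal xg=\|x\|\|g\|$. This is \eqref{e:kkt}.
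\end{proof}

In a Hilbert space and for $|\lambda|<1$, \eqref{e:kkt} reads $(x,y)=(a+\lambda b,\,b+\lambda a)/(1-\lambda^2)$. Up to the sign of $\lambda$, this is the formula of \cite{BLW}. Its use rests on the fact that every such point of $C_\gamma$ is a nearest point, and this is true in no other space.

\begin{theorem}\label{t:hilbert}
Let $\gamma\neq0$. Then the following are equivalent:
\begin{enumerate}
\item\label{i:H} The norm of $E$ is induced by an inner product.
\item\label{i:test} If $(x,y)\in C_\gamma$, $(a,b)\in E\times E^*$ and $|\lambda|<1$ satisfy \eqref{e:kkt}, then $(x,y)\in\Pg(a,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{i:H}$\Rightarrow$\ref{i:test}: The function $w\mapsto\frac12\|w-(a,b)\|^2-\lambda Q(w)$ is convex, and \eqref{e:kkt} says that its gradient vanishes at $(x,y)$.

\ref{i:test}$\Rightarrow$\ref{i:H}: By scaling and by $T$, \ref{i:test} holds for every nonzero $\gamma$. Let $x,h\in E$, $\xi\in Jx$ and $\eta\in Jh$, and suppose that $\gamma':=\scal x\eta\neq0$. The pair $(x,\eta)$ satisfies \eqref{e:kkt} for $(a,b)=(x-\lambda h,\eta-\lambda\xi)$. Letting $\lambda\uparrow1$ in \ref{i:test}, we get
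\[
d_{\gamma'}(x-h,\eta-\xi)^2=\|x\|^2+\|h\|^2.
\]
Put $\theta:=1+(\scal x\eta-\scal h\xi)/\|h\|^2$. The point $(-h,\eta-\xi-\theta\eta)$ lies in $C_{\gamma'}$, and its squared distance to $(x-h,\eta-\xi)$ is $\|x\|^2+\theta^2\|h\|^2$. So $|\theta|\ge1$. Replacing $(h,\eta)$ by $(th,t\eta)$ yields
\[
\Big|1+\frac{\scal x\eta-\scal h\xi}{t\|h\|^2}\Big|\ge1\qquad\text{for all }t\neq0,
\]
which forces $\scal x\eta=\scal h\xi$.

By symmetry, this identity also holds when $\scal h\xi\neq0$, and therefore it always holds. For any selection $j$ of $J$, the form $\scal x{j(h)}$ is thus symmetric, linear in $x$, and equal to $\|x\|^2$ when $h=x$. It is the required inner product.
\end{proof}

The last step is a classical characterization of inner product spaces; see \cite{Amir}. Mere existence of projections also restricts the space.

\begin{proposition}\label{p:reflexive}
If $\gamma\neq0$ and $\dom\Pg=E\times E^*$, then $E$ is reflexive.
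\end{proposition}

\begin{proof}
We may assume $\gamma>0$. Let $b\in E^*$ and $(x,y)\in\Pg(0,b)$, so that $x\neq0$. Lemma~\ref{l:ball}\ref{i:far} gives $\scal{x'}b\le\scal xb$ whenever $\|x'\|=\|x\|$. Thus every $b\in E^*$ attains its norm, and James's theorem \cite{James} applies.
\end{proof}

\section{Projections onto hyperbolas in a nearly Hilbertian space}\label{s:example}

\subsection{The space}

Fix $p>2$. Let $H=L_2(0,1)$, and define $A\colon H\to H$ by $(Au)(t)=tu(t)$. We need two properties of this operator: $A^2$ has no eigenvalues, and $\|Au\|$ can be arbitrarily small while $\|u\|=1$.

\begin{definition}\label{d:space}
Let $G$ be $\RR\times H$ with the norm
\[
\|(s,u)\|:=\Big(\big(s^2+\|Au\|^2\big)^{p/2}+\|u\|^p\Big)^{1/p},
\]
and let $E_p:=\ell_2(G)$ be the space of sequences $(x_n)_{n\ge1}$ in $G$ with $\sum_n\|x_n\|^2<\infty$.
\end{definition}

\begin{proposition}\label{p:geometry}
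The following hold:
\begin{enumerate}
\item\label{i:close} $E_p$ has a Hilbert norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le2^{1/2-1/p}\|\cdot\|$. In particular, $E_p$ is isomorphic to $\ell_2$.
\item\label{i:moduli} $E_p$ is uniformly smooth of power type $2$ and uniformly convex of power type $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{i:close}: Use $|(s,u)|^2=s^2+\|Au\|^2+\|u\|^2$ in each block.

\ref{i:moduli}: $G$ is isometric to a subspace of the $\ell_p$-sum of two separable Hilbert spaces, and hence to a subspace of $L_p$. With $p'=p/(p-1)$, it thus satisfies the inequalities of \cite{BCL} and \cite{Clarkson}:
\begin{align*}
\tfrac12\big(\|x+u\|^2+\|x-u\|^2\big)&\le\|x\|^2+(p-1)\|u\|^2,\\
\big(\|x+u\|^p+\|x-u\|^p\big)^{1/p}&\le2^{1/p}\big(\|x\|^{p'}+\|u\|^{p'}\big)^{1/p'}.
\end{align*}
The first passes to $\ell_2(G)$ by summation. The second passes to $\ell_2(G)$ by Minkowski's inequality, because $p'\le2\le p$. They give the two power types.
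\end{proof}

\subsection{An auxiliary problem in one block}

Since $G$ is smooth and strictly convex, its duality map is single-valued and injective. Put $e=(1,0)\in G$ and $e^*(s,u)=s$, so that $J(se)=se^*$. Differentiating $\frac12\|\cdot\|^2$ at $x=(s,u)\neq0$ shows that the restriction of $Jx$ to $\{0\}\times H$ is represented by the vector
\begin{equation}\label{e:J}
\|x\|^{2-p}\Big(\big(s^2+\|Au\|^2\big)^{p/2-1}A^2u+\|u\|^{p-2}u\Big).
\end{equation}

\begin{lemma}\label{l:block}
Let $c\in\RR$, $(a,b)=(e,-ce^*)$ and $\lambda\neq0$. Suppose that $(x,y)\in G\times G^*$ satisfies \eqref{e:kkt}. Then the following hold:
\begin{enumerate}
\item\label{i:b1} If $c=0$, then $\lambda^2\neq1$.
\item\label{i:b2} If $\lambda^2\neq1$, then $x=se$, where $s=(1-\lambda c)/(1-\lambda^2)$.
\item\label{i:b3} If $\lambda^2\neq1$ and
\begin{equation}\label{e:unstable}
0<|s|^{p-2}<\lambda^2|s-1|^{p-2},
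\end{equation}
then some $(x',y')\in G\times G^*$ with $\scal{x'}{y'}=\scal xy$ is strictly nearer to $(a,b)$ than $(x,y)$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=(s,u)$ and $h=x-e=(s-1,u)$. Eliminating $y$ from \eqref{e:kkt} gives
\begin{equation}\label{e:elim}
Jh-\lambda^2Jx=-\lambda ce^*.
\end{equation}

\ref{i:b1}: Otherwise $Jh=Jx$, so $h=x$, which is absurd.

\ref{i:b2}: Suppose that $u\neq0$. Then $u$ and $A^2u$ are linearly independent. Restricting \eqref{e:elim} to $\{0\}\times H$ and comparing coefficients by \eqref{e:J}, we obtain
\begin{align*}
\|h\|^{2-p}&=\lambda^2\|x\|^{2-p},\\
\|h\|^{2-p}\big((s-1)^2+\|Au\|^2\big)^{p/2-1}&=\lambda^2\|x\|^{2-p}\big(s^2+\|Au\|^2\big)^{p/2-1}.
\end{align*}
As $p\neq2$, division gives $(s-1)^2=s^2$. Then $\|h\|=\|x\|$, and the first equation gives $\lambda^2=1$, a contradiction. So $u=0$, and \eqref{e:elim} becomes $s-1-\lambda^2s=-\lambda c$.

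\ref{i:b3}: Note that $s\notin\{0,1\}$ and $y=b+\lambda se^*$. For $u\in H$, put
\[
x'=(s,u),\qquad y'=b+\lambda s^2\frac{Jx'}{\|x'\|^2}.
\]
Then $\scal{x'}{y'}=-cs+\lambda s^2=\scal xy$. Fix $\tau>0$, and let $\|Au\|\to0$ while $\|u\|^p=\tau$. The squared distance from $(x',y')$ to $(a,b)$ tends to
\[
\phi(\tau):=\big(|s-1|^p+\tau\big)^{2/p}+\lambda^2s^4\big(|s|^p+\tau\big)^{-2/p}.
\]
The squared distance from $(x,y)$ to $(a,b)$ is $\phi(0)$. By \eqref{e:unstable},
\[
\phi'(0)=\tfrac2p\big(|s-1|^{2-p}-\lambda^2|s|^{2-p}\big)<0.
\]
So it suffices to take first $\tau$ and then $\|Au\|$ small enough.
\end{proof}

\subsection{A dense subspace without nearest points}

All blocks of a nearest point in $E_p\times E_p^*$ share one multiplier. We do not know its value, so we use countably many blocks to exclude every value.

\begin{theorem}\label{t:main}
Let $p>2$ and $E=E_p$. There is a dense linear subspace $V$ of $E\times E^*$ such that
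\[
\Pg(a,b)=\varnothing\qquad\text{for all }(a,b)\in V\setminus\{(0,0)\}\text{ and all }\gamma\neq\scal ab.
\]
In particular, $(E\times E^*)\setminus\dom\Pg$ is dense for every $\gamma\in\RR$.
\end{theorem}

\begin{proof}
We have $E^*=\ell_2(G^*)$, and $J$ acts blockwise. Call $(a,b)\in E\times E^*$ \emph{saturated} if for every $c\in\QQ$ some block $(a_n,b_n)$ is a nonzero multiple of $(e,-ce^*)$.

\textbf{Step 1: If $(a,b)$ is saturated and $\gamma\neq\scal ab$, then $\Pg(a,b)=\varnothing$.}
Suppose that $(x,y)\in\Pg(a,b)$. By Proposition~\ref{p:kkt}, there is $\lambda\neq0$ such that \eqref{e:kkt} holds in every block. Multiplying $a_n,b_n,x_n,y_n$ by a common nonzero scalar preserves \eqref{e:kkt}. Hence Lemma~\ref{l:block} applies, after rescaling, for every $c\in\QQ$. The choice $c=0$ shows that $\lambda^2\neq1$.

The set of $s$ satisfying \eqref{e:unstable} is open, and it contains all small $s\neq0$. The map $c\mapsto(1-\lambda c)/(1-\lambda^2)$ is an affine bijection of $\RR$, so it sends some rational $c$ into this set. By Lemma~\ref{l:block}\ref{i:b3}, the corresponding block $(x_n,y_n)$ can be moved strictly nearer to $(a_n,b_n)$ without changing $\scal{x_n}{y_n}$. This produces a point of $C_\gamma$ nearer to $(a,b)$, a contradiction.

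\textbf{Step 2: Construction of $V$.}
Let $(w_j)_{j\ge1}$ be a dense sequence in $E\times E^*$ whose terms have finitely many nonzero blocks. Partition the positive integers into infinite sets $I_{j,c}$, indexed by $j\ge1$ and $c\in\QQ$. Let the $n$th block of $v_j$ be
\[
\frac{2^{-n}}{j(1+|c|)}\,(e,-ce^*)\qquad\text{if }n\in I_{j,c}\text{ for some }c,
\]
and zero otherwise. Then $\|v_j\|\le1/j$. So the sequence $(w_j+v_j)$ is dense, and so is its linear span $V$.

Consider a finite sum $\sum_i\alpha_i(w_i+v_i)$ with $\alpha_j\neq0$. For each $c\in\QQ$, all but finitely many of its blocks with index in $I_{j,c}$ are nonzero multiples of $(e,-ce^*)$. Thus every nonzero point of $V$ is saturated.

Finally, $C_\gamma$ is closed and has empty interior, by \eqref{e:par}. Hence $V\setminus(C_\gamma\cup\{(0,0)\})$ is dense.
\end{proof}

The factor $2^{1/2-1/p}$ in Proposition~\ref{p:geometry} tends to $1$ as $p\downarrow2$. So Theorem~\ref{t:main} applies to norms arbitrarily close to that of $\ell_2$. By Stechkin's theorem, the exceptional set is meager for each $\gamma$. We now show that the power types cannot be improved either.

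\begin{proposition}\label{p:two}
Suppose that the moduli of convexity and smoothness of $E$ both have power type $2$, and let $\gamma\neq0$. Then $\Pg(z)$ is a singleton for all $z$ in a neighborhood of $C_\gamma$.
\end{proposition}

\begin{proof}
By \cite{BCL}, the hypothesis provides $\alpha\in\left]0,1\right]$ such that
\[
\tfrac12\big(\|w+v\|^2+\|w-v\|^2\big)\ge\|w\|^2+\alpha\|v\|^2
\]
in $E$ and in $E^*$, and hence in $E\times E^*$. For $|\lambda|\le\alpha/2$, put
\[
L_\lambda(w):=\tfrac12\|w-z\|^2-\lambda\big(Q(w)-\gamma\big).
\]
These functions are continuous and coercive, uniformly in $\lambda$. By \eqref{e:par},
\[
\tfrac12\big(L_\lambda(w+v)+L_\lambda(w-v)\big)\ge L_\lambda(w)+\tfrac\alpha4\|v\|^2.
\]
So every minimizing sequence of $L_\lambda$ is Cauchy, and $L_\lambda$ has a unique minimizer $w_\lambda$. If $\lambda_n\to\lambda$, then $(w_{\lambda_n})$ is a minimizing sequence of $L_\lambda$. Thus $w_\lambda$ is continuous in $\lambda$.

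Let $z_0\in C_\gamma$. Since $Q(tz_0)=t^2\gamma$, there are $t_\pm$ close to $1$ with $L_{\pm\alpha/2}(t_\pm z_0)<0$ for $z=z_0$. These inequalities persist for $z$ near $z_0$, and they imply $Q(w_{-\alpha/2})<\gamma<Q(w_{\alpha/2})$. Hence $Q(w_\lambda)=\gamma$ for some $\lambda$, and then $\Pg(z)=\{w_\lambda\}$.
\end{proof}

\begin{remark}
Step~1 above is unaffected if an arbitrary Banach space is added to $E_p$ as one more $\ell_2$-summand. So every Banach space containing a complemented copy of $\ell_2$ has an equivalent norm for which the points without a nearest point in $C_\gamma$ are dense, for all $\gamma$. This covers $L_r(0,1)$ for $1<r<\infty$.
\end{remark}

\section{Projections onto $C_\gamma$ under equivalent norms}\label{s:renorm}

We use two known results on the Radon--Nikod\'ym property (RNP).

\begin{fact}[Stegall \cite{Stegall}]\label{f:stegall}
Suppose that $E$ has the RNP. Let $\Phi$ be a bounded continuous real function on a nonempty bounded closed convex subset of $E$. Then there are $f\in E^*$ of arbitrarily small norm such that every maximizing sequence of $\Phi+f$ converges.
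\end{fact}

\begin{fact}[see \cite{DU}]\label{f:dent}
If a Banach space $Z$ fails the RNP, then there are a separable closed subspace $Y\subseteq Z$, a nonempty closed convex set $K\subseteq B_Y$ and $\delta>0$ such that
\begin{equation}\label{e:dent}
k\in\cconv\{k'\in K\mid\|k'-k\|\ge\delta\}\qquad\text{for every }k\in K.
\end{equation}
\end{fact}

\subsection{Generic existence of projections}

Unlike the Lau--Konyagin theorem for general closed sets, the next result needs neither reflexivity nor the Kadec--Klee property.

\begin{proposition}\label{p:generic}
If $E$ has the RNP and $\gamma\neq0$, then $\dom\Pg$ contains a dense $G_\delta$ subset of $E\times E^*$.
\end{proposition}

\begin{proof}
Call $z$ \emph{well posed} for $C_\gamma$ if $(x_n)$ converges whenever $(x_n,y_n)\in C_\gamma$ and $\|(x_n,y_n)-z\|\to d_\gamma(z)$. In that case, let $x=\lim x_n$ and let $y$ be a weak$^*$ cluster point of $(y_n)$. Then $\scal xy=\gamma$, and weak$^*$ lower semicontinuity of the dual norm gives $(x,y)\in\Pg(z)$.

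For $t>0$, let $S(z,t)$ be the set of first components of the points $w\in C_\gamma$ with $\|w-z\|<d_\gamma(z)+t$. Then $z$ is well posed if and only if $\inf_{t>0}\operatorname{diam}S(z,t)=0$. We have $S(z',t/2)\subseteq S(z,t)$ when $\|z'-z\|<t/4$. So this infimum is upper semicontinuous in $z$, and the well posed points form a $G_\delta$ set. It contains $C_\gamma$.

To prove density, let $z=(a,b)\notin C_\gamma$. Using $T$, we may assume $Q(z)<\gamma$. Put $R=d_\gamma(z)$, and for $b'\in E^*$ define
\[
\Phi_{b'}(h):=\scal{a+h}{b'}+\sqrt{R^2-\|h\|^2}\,\|a+h\|\qquad(\|h\|\le R).
\]
This is the maximum of $Q$ over the points of $B((a,b'),R)$ with first component $a+h$. By Lemma~\ref{l:ball}\ref{i:sup}, $\sup\Phi_b=\gamma$. By Fact~\ref{f:stegall}, there are $b'$ arbitrarily close to $b$ for which every maximizing sequence of $\Phi_{b'}$ converges. Put $z'=(a,b')$ and $\gamma'=\max\Phi_{b'}$. Lemma~\ref{l:ball}\ref{i:max} gives $d_{\gamma'}(z')=R$.

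Let $(x_n,y_n)\in C_{\gamma'}$ with $\|(x_n,y_n)-z'\|\to R$, and move these points radially onto $B(z',R)$. The displacements tend to $0$, and the new first components minus $a$ form a maximizing sequence of $\Phi_{b'}$. Hence $(x_n)$ converges, and $z'$ is well posed for $C_{\gamma'}$. As $b'\to b$, we have $\gamma'\to\gamma\neq0$. The points $\sqrt{\gamma/\gamma'}\,z'$ are then well posed for $C_\gamma$ and tend to $z$.
\end{proof}

\subsection{An auxiliary renorming}

Let $E$ be infinite-dimensional. Auerbach's lemma and the Hahn--Banach theorem give $e_1,e_2\in E$ and $f_1,f_2\in E^*$, all of norm one, with $f_i(e_j)=\delta_{ij}$. Put
\[
Z:=\ker f_1\cap\ker f_2,\qquad\Pi x:=x-f_1(x)e_1-f_2(x)e_2,
\]
so that $\Pi$ is a projection onto $Z$ with $\|\Pi\|\le3$. The next lemma builds a prescribed convex set into the unit ball near $e_1$, and a prescribed seminorm into the norm near $e_2$. From here on, $\|\cdot\|$ is the original norm, while $d_\gamma$ and $\Pg$ refer to the new norm $N$.

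\begin{lemma}\label{l:glue}
Let $\gamma\neq0$ and $0<\eps\le1/4$. Let $K\subseteq Z\cap B_E$ be nonempty, closed and convex, and let $\varphi\le\|\cdot\|$ be a seminorm on $E$. Put $a_0:=\gamma e_1+(2|\gamma|/\eps)e_2$ and $z_0:=(a_0,f_1)\in C_\gamma$. Then there are a norm $N$ with
\begin{equation}\label{e:near}
(1+2\eps)^{-1}\|\cdot\|\le N\le(1+2\eps)\|\cdot\|,
\end{equation}
an open neighborhood $U$ of $z_0$, and $\kappa>0$, with the following property. If $z=(a,b)\in U\cap\dom\Pg$ and $Q(z)<\gamma$, then for some $r\ge\kappa d_\gamma(z)$ and $\sigma>0$ the function
\begin{equation}\label{e:onK}
k\mapsto\sigma\varphi(x_k)+\scal{x_k}b,\qquad\text{where }x_k:=a+r\big((1+\eps)e_1+\eps k\big),
\end{equation}
attains its maximum on $K$.
\end{lemma}

\begin{proof}
Put $F:=(1+\eps)e_1+\eps K$. Let $N_1$ be the norm with unit ball $B_1:=\cconv(B_E\cup F\cup(-F))$, and set
\[
N_2:=(1+\eps)|f_2|+\eps\varphi,\qquad N:=\max\{N_1,N_2\}.
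\]
Since $B_E\subseteq B_1\subseteq(1+2\eps)B_E$ and $N_2\le(1+2\eps)\|\cdot\|$, we have \eqref{e:near}. On $F$ we have $N_2\le\eps(1+2\eps)<1$. So the unit ball $B_N$ of $N$ satisfies $F\subseteq B_N\subseteq B_1$.

We claim that if $\|y-f_1\|\le\eps/4$, then every maximizer $w$ of $y$ on $B_N$ lies in $F$. Indeed, $y\ge1+5\eps/8$ on $F$, whereas $y\le1+\eps/4$ on $\conv(B_E\cup(-F))$. Write $w=\lim(\theta_nw_n+(1-\theta_n)w_n')$ with $\theta_n\in[0,1]$, $w_n\in F$ and $w_n'\in\conv(B_E\cup(-F))$. Since $\scal wy\ge\sup_Fy$, we must have $\theta_n\to1$. As $F$ is closed, the claim follows.

Next,
\[
N_2(a_0)\ge2|\gamma|/\eps+2|\gamma|>\|a_0\|\ge N_1(a_0),
\]
so $N=N_2$ near $a_0$. Because $z_0\in C_\gamma$, any nearest point to $z$ is at most twice as far from $z_0$ as $z$ is. We can therefore choose $U$ and $\kappa>0$ so that every $(x,y)\in\Pg(z)$ with $z\in U$ satisfies
\[
N(x)=N_2(x)>0,\qquad\|y-f_1\|\le\eps/4,\qquad N^*(y)\ge\kappa\sqrt{N(x)^2+N^*(y)^2},
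\]
where $N^*$ is the dual norm of $N$.

Let $z=(a,b)\in U$ with $Q(z)<\gamma$, and let $(x,y)\in\Pg(z)$. Put $r=N(x-a)$ and $\rho=N^*(y-b)$. By Proposition~\ref{p:kkt}, $r=\lambda N^*(y)\ge\kappa d_\gamma(z)$ and $\rho=\lambda N(x)>0$, and $(x-a)/r$ maximizes $y$ on $B_N$. The claim gives $x=x_{\bar k}$ for some $\bar k\in K$. For every $k\in K$ we have $N(x_k-a)\le r$, so Lemma~\ref{l:ball}\ref{i:far} yields
\[
\scal{x_k}b+\rho N_2(x_k)\le\scal{x_k}b+\rho N(x_k)\le\scal xb+\rho N(x)=\scal xb+\rho N_2(x).
\]
As $f_2(x_k)=f_2(a)$ does not depend on $k$, the point $\bar k$ maximizes \eqref{e:onK} with $\sigma=\rho\eps$.
\end{proof}

\subsection{Existence under every equivalent norm}

We first apply Lemma~\ref{l:glue} to a convex set with no farthest point from the origin. Convex sets without farthest points are known to exist in every infinite-dimensional space \cite{MR}; we write down the one we need.

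\begin{theorem}\label{t:finite}
Let $\gamma\neq0$. Then $\dom\Pg=E\times E^*$ for every equivalent norm on $E$ if and only if $E$ is finite-dimensional. If $E$ is infinite-dimensional, then for every $\eps\in\left]0,1/4\right]$ equality fails for some norm satisfying \eqref{e:near}.
\end{theorem}

\begin{proof}
In finite dimensions, every nonempty closed set admits nearest points. Otherwise, choose an infinite-dimensional separable closed subspace $Y\subseteq Z$ and a sequence $(g_n)$ in $B_{E^*}$ that separates the points of $Y$. Put
\[
K:=\Big\{k\in Y\ \Big|\ \|k\|+\sum_{n\ge1}2^{-n}|g_n(k)|\le1\Big\},\qquad\varphi(x):=\tfrac13\|\Pi x\|.
\]
Every $k\in K$ has $\|k\|<1$. On the other hand $\sup_K\|\cdot\|=1$, because any finitely many of the $g_n$ vanish at some unit vector of $Y$.

Apply Lemma~\ref{l:glue} with $z=(a_0-te_1,f_1)$, where $t>0$ is so small that $z\in U$. Then $Q(z)=\gamma-t$, and \eqref{e:onK} equals $\sigma r\eps\|k\|/3$ plus a constant. This function has no maximum on $K$, so $\Pg(z)=\varnothing$.
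\end{proof}

The second application borrows an idea from the work of Bourgain \cite{Bourgain} and Huff \cite{Huff} on norm-attaining operators: a nondentable set is played against a countable sum of seminorms.

\begin{theorem}\label{t:rnp}
Let $\gamma\neq0$. Then the following are equivalent:
\begin{enumerate}
\item\label{i:r1} $E$ has the Radon--Nikod\'ym property.
\item\label{i:r2} For every equivalent norm on $E$, the set $\dom\Pg$ is residual in $E\times E^*$.
\item\label{i:r3} For every equivalent norm on $E$, the set $\dom\Pg$ is dense in $E\times E^*$.
\end{enumerate}
If $E$ fails the RNP, then for every $\eps\in\left]0,1/4\right]$ density fails for some norm satisfying \eqref{e:near}.
\end{theorem}

\begin{proof}
\ref{i:r1}$\Rightarrow$\ref{i:r2}: The RNP is invariant under renorming, so Proposition~\ref{p:generic} applies.

\ref{i:r2}$\Rightarrow$\ref{i:r3}: This is Baire's theorem.

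\ref{i:r3}$\Rightarrow$\ref{i:r1}: Suppose that $E$ fails the RNP. Then so does $Z$, which has codimension two. Take $Y$, $K$ and $\delta$ from Fact~\ref{f:dent}, and a dense sequence $(u_n)$ in $Y$. Put
\[
q_n(x):=\|\Pi x-f_2(x)u_n\|,\qquad c_n:=\frac{2^{-n}}{3+\|u_n\|},\qquad\varphi:=\sum_{n\ge1}c_nq_n.
\]
Then $\varphi\le\|\cdot\|$, and Lemma~\ref{l:glue} provides $N$, $U$ and $\kappa$. The set
\[
W:=\big\{z=(a,b)\in U\ \big|\ Q(z)<\gamma,\ f_2(a)\neq0,\ \|\Pi a\|<\kappa\eps\delta\,d_\gamma(z)/3\big\}
\]
is open. It contains $(a_0-te_1,f_1)$ for all small $t>0$. We show that it misses $\dom\Pg$.

Suppose that $z=(a,b)\in W\cap\dom\Pg$. Let $r$ and $\sigma$ be as in Lemma~\ref{l:glue}, let $\bar k$ maximize \eqref{e:onK}, and put $\beta:=r\eps\delta/3$. For $k\in K$,
\[
q_n(x_k)=\|\Pi a+r\eps k-f_2(a)u_n\|.
\]
Since $\|\Pi a\|<\beta$, $f_2(a)\neq0$ and $(u_n)$ is dense in $Y$, we can fix $n$ with $q_n(x_{\bar k})<\beta$. If $k\in K$ and $\|k-\bar k\|\ge\delta$, then
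\[
q_n(x_k)\ge r\eps\delta-q_n(x_{\bar k})\ge q_n(x_{\bar k})+\beta.
\]
Now remove the $n$th term from \eqref{e:onK}, and consider the continuous convex function
\[
\psi(k):=\sigma\sum_{m\neq n}c_mq_m(x_k)+\scal{x_k}b.
\]
The maximality of $\bar k$ gives
\[
\psi(k)\le\psi(\bar k)-\sigma c_n\beta\qquad\text{for all }k\in K\text{ with }\|k-\bar k\|\ge\delta.
\]
This inequality extends to the closed convex hull of these points. By \eqref{e:dent}, that hull contains $\bar k$, which is impossible.
\end{proof}

\begin{remark}
For a fixed norm, the existence of all projections does not force $E$ to be a Hilbert space, even in infinite dimensions. If $E$ is the $\ell_2$-sum of a finite-dimensional space and a Hilbert space, then an orthogonal map of the second summand that fixes the data reduces the problem to finite dimensions. We do not know whether Proposition~\ref{p:reflexive} has a converse up to renorming, that is, whether every reflexive space has \emph{some} equivalent norm with $\dom\Pg=E\times E^*$.
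\end{remark}

\end{document}
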